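\documentclass[journal]{IEEEtran}

\usepackage{cite,url}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of the Power Series Bound for the Maximal Admissible Set of Linear Time-Invariant Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximal admissible set (MAS) of a discrete-time linear system collects the initial states whose outputs never leave a prescribed constraint set. For stable, observable systems with box constraints, Ossareh and Kolmanovsky showed that the first $m+1$ time-steps determine the MAS whenever the $(m+1)$-th power of the state matrix is a combination of lower powers with suitably small coefficients. This note proves their theorem by one chain of set inclusions, valid for any convex constraint set that contains the origin and has finite asymmetry about it. For stable systems with a constant input and a tightened steady-state constraint, they carry out a second, longer estimate. We show that none is needed: the first theorem, applied to a translated constraint set, gives their conclusion under a weaker condition. For stable, observable, single-output systems with interval constraints (and nonzero DC gain, if there is an input), the conditions obtained are also necessary.
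\end{abstract}

\begin{IEEEkeywords}
Maximal admissible set, admissibility index, finite determination, linear systems, convexity.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Let a state $x(t)\in\R^n$ and an output $y(t)\in\R^q$ evolve in discrete time according to
\begin{equation}\label{eq:unforced}
x(t+1)=Ax(t),\qquad y(t)=Cx(t),
\end{equation}
and let $\Y\subseteq\R^q$ be the set of allowed outputs. The initial states that respect this constraint up to time $m$ form the set
\[
O_m=\{x_0: CA^tx_0\in\Y,\ t=0,\ldots,m\}.
\]
The intersection $O_\infty$ of all these sets is the \emph{maximal admissible set} (MAS) of Gilbert and Tan \cite{GT}, a standard ingredient of predictive controllers \cite{RMD} and reference governors \cite{GDK}. The least $m$ with $O_m=O_\infty$ is the \emph{admissibility index}, $t^*$. It is finite if $A$ is asymptotically stable, $(A,C)$ is observable, and $\Y$ is bounded with the origin in its interior \cite{GT}.

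In the paper \cite{OK}, Ossareh and Kolmanovsky bound $t^*$ in advance, for stable, observable systems and the box
\begin{equation}\label{eq:box}
\Y=\{y: -y_j^l\le y_j\le y_j^u,\ j=1,\ldots,q\},
\end{equation}
with $y_j^l,y_j^u>0$. The asymmetry of this box is measured by
\begin{equation}\label{eq:gamma}
\gamma=\max_j\max\{y_j^u/y_j^l,\ y_j^l/y_j^u\}.
\end{equation}
Their main theorem concerns real expansions
\begin{equation}\label{eq:expansion}
A^{m+1}=\sum_{i=0}^m\alpha_iA^i,
\end{equation}
for which we write
\[
p=\sum_{\alpha_i>0}\alpha_i,\qquad \nu=\sum_{\alpha_i<0}|\alpha_i|.
\]
It states \cite[Thm.~1]{OK} that $t^*\le m$ whenever
\begin{equation}\label{eq:cond}
p+\gamma\nu\le1.
\end{equation}
They also show that such an expansion exists \cite[Thm.~3]{OK}, and they give a version for constant inputs \cite[Thm.~7]{OK}. These results take three separate calculations: upper and lower estimates of each output coordinate, a companion-matrix recursion, and a second pair of coordinate estimates that carries the steady-state terms.

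This note proves all three results without those calculations. The idea is to read $\gamma$ as the inclusion $-\Y\subseteq\gamma\Y$, after which the main theorem is an immediate consequence of convexity. A constant input merely translates $\Y$, and so only changes $\gamma$. Its treatment therefore reduces to the main theorem, and the reduction weakens the condition of \cite[Thm.~7]{OK}. Existence of the expansion, for stable $A$, follows from polynomial division. The proofs use no result from \cite{OK} or \cite{GT}.

Several ideas come from earlier work. The expansion \eqref{eq:expansion}, the induction on time, the use of the Cayley--Hamilton theorem, and the shift to the equilibrium are all from \cite{OK}. So is the identity $\epsilon\Y+(1-\epsilon)\Y=\Y$, which is used there in the Lyapunov analysis. Describing asymmetry by an inclusion goes back to Minkowski; its dependence on the choice of center is studied by Belloni and Freund \cite{BF}. Condition \eqref{eq:cond} belongs to the family of algebraic invariance tests for polyhedra of Bitsoris \cite{Bit} and of Benzaouia and Burgat \cite{BB}, and our necessity proofs use the duality argument that is standard for such tests. Expansions with nonnegative coefficients play a similar role for the reachable cones of positive systems \cite{ZSS}. Bounds based on decay rates, such as the second method of \cite{OK} and the recent bound in \cite{WA}, are a separate subject and are not treated here.

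Section~\ref{sec:unforced} deals with unforced systems and Section~\ref{sec:forced} with constant inputs. Each closes with a converse for a single output, on which the proofs of the bounds do not depend. Section~\ref{sec:conclusions} concludes.

As for notation, sums and scalar multiples of sets are taken elementwise. A matrix is called asymptotically stable if its eigenvalues lie in the open unit disk.

\section{Main Results: Unforced Systems}\label{sec:unforced}

The bound on $t^*$ requires only the following of the constraint set.

\begin{assumption}\label{as:Y}
The set $\Y$ is convex, contains the origin, and satisfies $-\Y\subseteq\gamma\Y$ for a given $\gamma\ge1$.
\end{assumption}

The box \eqref{eq:box} meets this assumption with $\gamma$ from \eqref{eq:gamma}, because $y_j^l\le\gamma y_j^u$ and $y_j^u\le\gamma y_j^l$. We use convexity in the form
\begin{equation}\label{eq:convex}
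a\Y+b\Y=(a+b)\Y,\qquad a,b\ge0,
\end{equation}
which holds because, for $a+b>0$, the point $(ay+by')/(a+b)$ lies on the segment from $y$ to $y'$.

\subsection{The Bound: Convexity}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:Y} hold for system \eqref{eq:unforced}. If an expansion \eqref{eq:expansion} satisfies $p+\gamma\nu\le1$, then $t^*\le m$.
\end{theorem}

\begin{proof}
Suppose $y(t),\ldots,y(t+m)\in\Y$. By \eqref{eq:expansion}, $y(t+m+1)=\sum_i\alpha_i\,y(t+i)$. This point lies in
\[
\sum_i\alpha_i\Y\;=\;p\Y+\nu(-\Y)\;\subseteq\;(p+\gamma\nu)\Y\;\subseteq\;\Y,
\]
by \eqref{eq:convex}, $-\Y\subseteq\gamma\Y$, and $0\in\Y$. Induction on $t$ gives $O_m=O_\infty$.
\end{proof}

Taking $\Y$ to be the box \eqref{eq:box} gives \cite[Thm.~1]{OK} in full. Stability and observability were not used.

\subsection{Existence of the Expansion: Polynomial Division}

Let $\Delta(s)=\sum_{k=0}^nc_ks^k$ be the characteristic polynomial of $A$, and let $\sum_{i=0}^{n-1}\beta_i(t)s^i$ be the remainder of $s^t$ on division by $\Delta$.

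\begin{theorem}\label{thm:exist}
For all $t\ge0$, $A^t=\sum_{i=0}^{n-1}\beta_i(t)A^i$. If $A$ is asymptotically stable, then every $\beta_i(t)$ tends to $0$ as $t\to\infty$.
\end{theorem}

\begin{proof}
The identity follows from $\Delta(A)=0$ (Cayley--Hamilton). Since $s^t\Delta(s)$ has remainder zero,
\[
\sum_{k=0}^nc_k\,\beta_i(t+k)=0\qquad\text{for all } i \text{ and } t.
\]
The characteristic roots of this scalar recurrence are the eigenvalues of $A$, so its solutions tend to zero when $A$ is asymptotically stable.
\end{proof}

Thus, for stable $A$ and any $\gamma$, condition \eqref{eq:cond} holds for all large $m$, with $\alpha_i=\beta_i(m+1)$ for $i<n$ and $\alpha_i=0$ otherwise. Each remainder is obtained from the previous one by multiplying by $s$ and reducing modulo $\Delta$. This is the recursion of \cite[Thm.~3]{OK}, so Theorems~\ref{thm:main} and~\ref{thm:exist} establish the correctness and termination of \cite[Alg.~1]{OK}.

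\subsection{Sharpness: Single-Output Systems}

With one output, the short argument loses nothing.

\begin{theorem}\label{thm:converse}
Let $q=1$, let $(A,C)$ be observable, and let $\Y$ and $\gamma$ be given by \eqref{eq:box} and \eqref{eq:gamma}. If $t^*\le m$, then some expansion \eqref{eq:expansion} satisfies $p+\gamma\nu\le1$.
\end{theorem}

\begin{proof}
After multiplying the output by a nonzero constant, we may assume $\Y=[-\gamma,1]$. Let $K$ be the convex hull of the row vectors $0$, $CA^i$, and $-CA^i/\gamma$, for $0\le i\le m$. If $CA^{m+1}\notin K$, strict separation and $0\in K$ give an $x$ with
\[
vx\le1<CA^{m+1}x\qquad\text{for all } v\in K.
\]
Then $x\in O_m\setminus O_\infty$, contrary to $t^*\le m$. Hence
\[
CA^{m+1}=\sum_{i=0}^m\alpha_iCA^i,\qquad \alpha_i=a_i-b_i/\gamma,
\]
with $a_i,b_i\ge0$ and $\sum_i(a_i+b_i)\le1$. In particular, $p+\gamma\nu\le\sum_i(a_i+b_i)\le1$. The matrix $E=A^{m+1}-\sum_i\alpha_iA^i$ commutes with $A$ and satisfies $CE=0$. Therefore $CA^kE=0$ for every $k\ge0$, and observability gives $E=0$.
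\end{proof}

\begin{remark}
The restriction to one output cannot be dropped. For $A=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$, $C=I$, and $\Y=[-1,1]^2$, we have $t^*=0$, yet $A$ is not a multiple of $I$.
\end{remark}

\section{Main Results: Systems with Constant Input}\label{sec:forced}

Now let a constant input $u$ act on the system:
\begin{equation}\label{eq:forced}
x(t+1)=Ax(t)+Bu,\qquad y(t)=Cx(t)+Du.
\end{equation}
For asymptotically stable $A$, the DC gain is $H_0=C(I-A)^{-1}B+D$. Following \cite{GT,OK}, we fix a margin $\epsilon\in(0,1)$ and define
\[
\widetilde O_m=\{(x_0,u): H_0u\in(1-\epsilon)\Y,\ \ y(0),\ldots,y(m)\in\Y\}.
\]
In this section, $t^*$ is the least $m$ for which $\widetilde O_m$ equals the intersection $\widetilde O_\infty$ of all these sets.

\subsection{The Bound: Translating the Constraint Set}

Seen from the steady-state output, the constraint set is still convex, but it may be more lopsided. Its asymmetry turns out to be at most
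\[
\gamma_\epsilon=\frac{\gamma+1-\epsilon}{\epsilon}.
\]

\begin{theorem}\label{thm:forced}
Let Assumption~\ref{as:Y} hold for system \eqref{eq:forced}, with $A$ asymptotically stable. If an expansion \eqref{eq:expansion} satisfies $p+\gamma_\epsilon\nu\le1$, then $t^*\le m$.
\end{theorem}

\begin{proof}
Fix $u$ with $h=H_0u\in(1-\epsilon)\Y$. The shifted state $x-(I-A)^{-1}Bu$ obeys \eqref{eq:unforced}, and its output $y-h$ is constrained to the convex set $\Y-h$. By \eqref{eq:convex}, $\epsilon\Y+h\subseteq\Y$. Hence $0\in\epsilon\Y\subseteq\Y-h$ and
\[
-(\Y-h)\subseteq\gamma\Y+(1-\epsilon)\Y=\gamma_\epsilon\,\epsilon\Y\subseteq\gamma_\epsilon(\Y-h).
\]
Theorem~\ref{thm:main} applies to $\Y-h$ with $\gamma_\epsilon$ in place of $\gamma$. As $u$ was arbitrary, $\widetilde O_m=\widetilde O_\infty$.
\end{proof}

This contains \cite[Thm.~7]{OK}. The hypothesis there, for the box \eqref{eq:box}, is
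\begin{equation}\label{eq:old}
\big(1+\gamma(1-\epsilon)\big)\,p+(\gamma+1-\epsilon)\,\nu\le\epsilon,
\end{equation}
whereas ours, multiplied by $\epsilon$, is
\begin{equation}\label{eq:new}
\epsilon\,p+(\gamma+1-\epsilon)\,\nu\le\epsilon.
\end{equation}
Since $\epsilon<1+\gamma(1-\epsilon)$, \eqref{eq:old} implies \eqref{eq:new}. By Theorem~\ref{thm:exist}, both hold for all large $m$.

\begin{remark}
No separate algorithm is needed for constant inputs: it suffices to run \cite[Alg.~1]{OK} with $\gamma_\epsilon$ in place of $\gamma$. The result is never larger than that of \cite[Alg.~3]{OK}, which tests \eqref{eq:old}, and it can be much smaller. For the scalar system with $A=0.9$, $\gamma=1$, and $\epsilon=0.01$, condition \eqref{eq:new} holds with $m=0$. Condition \eqref{eq:old} requires $0.9^{m+1}\le1/199$, that is, $m\ge50$.
\end{remark}

\subsection{Sharpness: Single-Output Systems}

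The translation also carries the converse over.

\begin{theorem}\label{thm:converseforced}
In system \eqref{eq:forced}, let $q=1$ and $H_0\ne0$, let $A$ be asymptotically stable and $(A,C)$ observable, and let $\Y$ and $\gamma$ be given by \eqref{eq:box} and \eqref{eq:gamma}. If $t^*\le m$, then some expansion \eqref{eq:expansion} satisfies $p+\gamma_\epsilon\nu\le1$.
\end{theorem}

\begin{proof}
Rescale the output so that $\Y=[-\gamma,1]$, and choose $u$ with $h=H_0u=1-\epsilon$. Then $\Y-h=[-\epsilon\gamma_\epsilon,\epsilon]$, an interval of asymmetry exactly $\gamma_\epsilon$. Restricting the equality $\widetilde O_m=\widetilde O_\infty$ to this $u$ shows that the shifted system has admissibility index at most $m$. Theorem~\ref{thm:converse} now gives the expansion.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusions}

The power series bound of Ossareh and Kolmanovsky follows from convexity and the inclusion $-\Y\subseteq\gamma\Y$. For stable systems, its constant-input version is the same theorem with $\gamma$ replaced by $\gamma_\epsilon$, and this substitution improves the original condition. For the observable single-output systems of Theorems~\ref{thm:converse} and~\ref{thm:converseforced}, the best expansion gives $t^*$ exactly.

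Two questions are left for further study. One is how far the bound from the remainders of Theorem~\ref{thm:exist} can exceed the bound from the best expansion. The other is whether an equally short argument covers systems with additive disturbances.

\end{document}
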